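\documentclass{article}

\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{Theo}{Theorem}
\newtheorem{Prop}{Proposition}
\newtheorem{Lem}{Lemma}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Ch}{\mathcal{T}}
\newcommand{\al}{\overline{\alpha}}
\newcommand{\gB}{\overline{g}_B}
\newcommand{\He}{\mathrm{He}}
\newcommand{\CQFD}{\nolinebreak\hfill\rule{2mm}{2mm}\medbreak\par}
\begin{document}

\title{Frontier estimation from short panels with noise of unknown distribution: minimax rates and a reduction to Gaussian noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract.} We study the frontier of a random pair $(X,Y)$, with $Y\in[0,1]$, when each of $n$ responses is seen only through $T$ noisy measurements. The errors are martingale differences with a bounded conditional moment of order $q\in(1,2]$. Their distribution is unknown and may depend on $(X,Y)$. Under mild conditions, unbiased high order moments give a strongly uniformly consistent estimator whenever $T\to\infty$, and no estimator is consistent otherwise. Let $\tau=T^{-2}\vee T^{-1+1/q}(\log n)^{-1-1/q}$. For a H\"older frontier and $T$ at most a small power of $n$, the minimax uniform risk has order $\tau\log^2T$ under a polynomial lower bound on the mass near the frontier, and order $\tau^{1+\beta}$ in the Hall class with second order exponent $\beta$. Finally, for $q=2$, a discrete covariate and $T$ larger than a multiple of $\log n$, such a panel can be turned, with vanishing error in total variation, into any number $o(n/\sqrt T)$ of observations with Gaussian noise of nearly the same variance as the unit means.

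\section{Introduction}

Let $(X,Y)$ take its values in $\Omega\times[0,1]$, where $\Omega=[0,1]^d$, and let $g(x)$ be the right endpoint of $Y$ given $X=x$. The function $g$ is the frontier. Girard {\it et al.} (2013, 2014) estimate it from independent copies of $(X,Y)$ by kernel regression of a high power $Y^p$ on $X$. The second paper proves strong uniform consistency and gives a uniform rate in the Hall class. As with most boundary estimators, $Y$ has to be observed exactly. Here we suppose that the data are $n$ independent copies $(X_i,Z_{i1},\ldots,Z_{iT})$ of $(X,Z_1,\ldots,Z_T)$, where
$$
Z_t=Y+\varepsilon_t,\qquad t=1,\ldots,T,
$$
and the errors are conditionally centered but have an unknown distribution.

High order moments are well suited to this situation, because a product of $p$ distinct measurements is unbiased for $Y^p$ whatever the noise. More generally, if $Q$ is a polynomial of degree at most $T$ and $e_j$ is the $j$th elementary symmetric function, the polar form
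\begin{equation}\label{polar}
\widetilde Q(z_1,\ldots,z_T)=\sum_{j=0}^T\frac{Q^{(j)}(0)}{j!}\binom Tj^{-1}e_j(z_1,\ldots,z_T)
\end{equation}
provides an unbiased estimator of $Q(Y)$. We show that estimators built on~(\ref{polar}) attain the minimax rate for $g$, logarithmic factors included, from fixed $T$ up to a small power of $n$. We also show that, for errors with bounded conditional variance, (\ref{polar}) converts the unknown noise into Gaussian noise.

Separating noise from inefficiency is the purpose of stochastic frontier analysis (Aigner {\it et al.}, 1977). With one measurement per unit, the noise is usually given a known or parametric distribution, and convergence under Gaussian noise is logarithmic; see Goldenshluger and Tsybakov (2004), Kneip {\it et al.} (2015) and Brunel {\it et al.} (2021). Schmidt and Sickles (1984) proposed panel data as a way to dispense with distributional assumptions. They estimate the level of the frontier by the largest estimated unit effect. This estimator, studied by Park and Simar (1994), inherits the error of the luckiest unit. With Gaussian errors, the largest of $n$ averaged errors has order $(\log n/T)^{1/2}$, which diverges in a short panel. Bias corrections are examined by Satchachai and Schmidt (2010), and Ben-Moshe and Genesove (2025) use panel estimates of moments up to order four. Morozov (2022) finds when noisy extremes behave like noiseless ones, which limits the growth of $n$ with $T$. For Gaussian noise, Wang {\it et al.} (2022) determine the total number of measurements needed to estimate an endpoint with accuracy $\epsilon$, and their scheme uses $T$ of order $\epsilon^{-2}$ up to logarithms. We know of no minimax rate in terms of $(n,T)$ for noise of unknown distribution. It turns out that the accuracy $T^{-1/2}$ of an individual mean is no barrier: when $T$ is of order $\log n$, the frontier can be located to within order $(\log T/T)^2$, even if the errors have infinite variance.

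Outside frontier analysis, unbiased moments of a latent variable go back at least to Lord (1965). For binomial mixtures they underlie Tian {\it et al.} (2017), Vinayak {\it et al.} (2019) and Lee and Kennedy (2026), who estimate the whole mixing distribution. Combining polynomial approximation in upper bounds with moment matching in lower bounds is the method of Lepski {\it et al.} (1999) and Cai and Low (2011), and Chebyshev polynomials are used in this way by Wu and Yang (2019). We borrow these ideas. We also use the median of means under a moment of order $q$, as in Bubeck {\it et al.} (2013). For unknown noise, Jochmans and Weidner (2024) correct the leading bias of the empirical distribution of unit means, which is valid when $n/T^4\to0$. Our reduction to Gaussian noise allows $n$ to grow exponentially with $T$.

Section~\ref{main} presents the estimators and four theorems, which are proved in Section~\ref{proof}. Lemmas on polynomials and the least favorable distributions are gathered in the Appendix.

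\section{Main results}\label{main}

Fix $q\in(1,2]$, $\sigma>0$ and $M>1$, and write $a=1-1/q$. Our only condition on the noise is the following, where $\mathcal F_t$ is generated by $X,Y,Z_1,\ldots,Z_t$.

$(N)$ For every $t\leq T$, $\EE(\varepsilon_t\,|\,\mathcal F_{t-1})=0$ and $\EE(|\varepsilon_t|^q\,|\,\mathcal F_{t-1})\leq\sigma^q$.

The errors may thus be asymmetric, heteroscedastic and dependent, and their distribution may vary with $(X,Y)$ and with $t$. Let $F(u\,|\,x)=\PP(g(x)-Y\leq u\,|\,X=x)$. Consistency is studied under two nonparametric conditions.

$(A_1)$ $X$ has a density $f$ with $1/M\leq f\leq M$ on $\Omega$, and $g$ is continuous.

$(NP_1)$ $\inf_{x\in\Omega}F(u\,|\,x)>0$ for every $u>0$.

Divide $\Omega$ into cubic cells $B$ of side $h=1/\lfloor n^{1/(2d)}\rfloor$ and let $\mathcal G=\{0,1/n,\ldots,1\}$. Form $\ell=\lceil\log^2n\rceil$ disjoint blocks of $\lfloor n/\ell\rfloor$ units. For a polynomial $Q$ of degree at most $T$ and $c\in\mathcal G$, let $\widehat\mu(Q,B,c)$ be the median of the $\ell$ block averages of
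\begin{equation}\label{summand}
h^{-d}\,\ind_B(X_i)\,\widetilde Q(c-Z_{i1},\ldots,c-Z_{iT}).
\end{equation}
It estimates $\mu(Q,B,c)=h^{-d}\,\EE[\ind_B(X)\,Q(c-Y)]$. Let $\Ch_p$ be the Chebyshev polynomial of degree $p\leq T$ and $Q_p(u)=\Ch_p(1-2u)-2$. This polynomial is negative on $[0,1]$ and grows very fast to the left of $0$. With $\max\varnothing=0$, our first estimator is
\begin{equation}\label{defest}
\widehat g_n(x)=\max\{c\in\mathcal G:\ \widehat\mu(Q_p,B,c)>0\},\qquad x\in B.
\end{equation}

\begin{Theo}\label{thcons}
Assume that $(N)$, $(A_1)$ and $(NP_1)$ hold. If $T=T_n\to\infty$ and $p=T\wedge\lfloor\sqrt{\log n}\rfloor$, then
$$
\sup_{x\in\Omega}|\widehat g_n(x)-g(x)|\to0\quad\textrm{almost surely as }n\to\infty.
$$
If $T_n$ does not tend to infinity, no estimator is consistent under these assumptions, even in probability at a single point.
\end{Theo}

No relation between $n$ and $T$ is required. To obtain rates, we fix $\eta\in(0,1]$ and $\al>0$ and strengthen the conditions.

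$(A_2)$ $|g(x)-g(x')|\leq M\|x-x'\|_\infty^\eta$ on $\Omega$.

$(NP_2)$ $F(u\,|\,x)\geq u^{\al}/M$ for all $x\in\Omega$ and $u\in[0,1]$.

Let $R_{NP}(n,T)$ be the infimum over all estimators $\widehat g$ of the supremum of $\EE\sup_\Omega|\widehat g-g|$ over all models satisfying $(N)$, $(A_1)$, $(A_2)$ and $(NP_2)$. Define
$$
\tau_{n,T}=T^{-2}\vee T^{-a}(\log n)^{a-2},\qquad p_n=T\wedge\big\lfloor\{\kappa\,T^a(\log n)^{2-a}\}^{1/2}\big\rfloor,
$$
where $\kappa=(e^2\sigma_q)^{-1}\{a/(16-8a)\}^{2-a}$ and $\sigma_q=2^{(2-q)/q}\sigma$. The symbols $\lesssim$, $\asymp$ and $\operatorname{O}$ hide constants that depend only on the fixed parameters of the conditions. For large $n$, $p_n^{-2}\asymp\tau_{n,T}$ uniformly in $T$.

\begin{Theo}\label{thnp}
(i) There is $c_0>0$ such that, for $n$ large enough and all $2\leq T\leq n^{c_0}$,
$$
R_{NP}(n,T)\asymp\tau_{n,T}\,\log^2T.
$$
This rate is attained by~(\ref{defest}) with $p=p_n$.

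(ii) If $\sigma\geq1/2$, $T\to\infty$ and $T=\operatorname{o}(\log n)$, then
$$
R_{NP}(n,T)\sim\frac12\left(\frac{\al\,\log T}{T}\right)^2.
$$
\end{Theo}

The lower bound in (ii) comes from two models with identical distributions of the data. Hence, for $\sigma\geq1/2$, the largest possible distance between two observationally equivalent frontiers is equivalent to $(\al\log T/T)^2$ as $T\to\infty$.

We now turn to a semiparametric framework. Fix $0<\underline\alpha\leq\al$ and $\beta\geq0$.

$(SP)$ There are a function $\alpha:\Omega\to[\underline\alpha,\al]$ satisfying the inequality in $(A_2)$ and a Borel function $C:\Omega\to[1/M,M]$ such that, for all $x\in\Omega$ and $u\in[0,1]$,
$$
u^{\alpha(x)}/M\leq F(u\,|\,x)\leq Mu^{\alpha(x)}\quad\textrm{and}\quad\big|F(u\,|\,x)-C(x)\,u^{\alpha(x)}\big|\leq Mu^{\alpha(x)+\beta}.
$$
For $\beta>0$, this is the class of Hall (1982) with a covariate, as considered by Girard {\it et al.} (2014). For $\beta=0$, only the two-sided bound remains. Define $R_{SP}(n,T)$ as $R_{NP}(n,T)$, with $(SP)$ in place of $(NP_2)$.

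The estimator for this model uses the Fej\'er polynomial
$$
\Phi_p(u)=\frac{1-\Ch_p(1-2u)}{2p^2u},
$$
which has degree $p-1$ and is concentrated, within $[0,1]$, on an interval of length of order $p^{-2}$. Fix an integer $m>\al+\beta+3$ and two large constants $K$ and $\Lambda$, chosen in the proof. Let $k_1=\lfloor p_n/m\rfloor$ and $k_2=\lfloor k_1/\Lambda\rfloor$. If $k_2<2$, put $\widehat g^{\,*}_n=0$. Otherwise, with $(\mathcal DQ)(u)=uQ'(u)$, let
$$
\psi(u)=-u\,\Phi_{k_1}^m(u),\qquad\phi(u)=(1-u)^3\,\Phi_{k_2}^m(u),\qquad\phi_j=\mathcal D^j\phi\quad(j=0,1,2).
$$
On each cell, compute the pilot value $\check g_B=\max\{c\in\mathcal G:\widehat\mu(\psi,B,c)>n^{-a/4}\}$. Then let $\widehat g^{\,*}_n$ be equal on $B$ to the smallest minimizer of $|\widehat S_B|$ over $\mathcal G\cap[\check g_B,\check g_B+(K+1)k_1^{-2}]$, where
$$
\widehat S_B(c)=\widehat\mu(\phi_0,B,c)\,\widehat\mu(\phi_2,B,c)-\widehat\mu(\phi_1,B,c)^2.
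$$
Like the difference of moment ratios in Girard {\it et al.} (2013), this combination eliminates the unknown $\alpha(x)$ and $C(x)$.

\begin{Theo}\label{thsp}
Let $0<c_0<\min\{a/4,\,\eta/(2d)\}/\{2(\al+\beta+1)\}$. For $n$ large enough and all $1\leq T\leq n^{c_0}$,
$$
R_{SP}(n,T)\asymp\tau_{n,T}^{1+\beta}.
$$
This rate is attained by $\widehat g^{\,*}_n$.
\end{Theo}

The upper bounds in Theorems~\ref{thnp}(i) and~\ref{thsp} hold with probability at least $1-n^{-2}$, and so they are also almost sure uniform rates. The lower bounds hold for estimation at a single point. For errors with bounded conditional variance, the rate in Theorem~\ref{thsp} is
$$
T^{-2(1+\beta)}\ \textrm{ if }T\leq\log n,\qquad\big\{T\log^3n\big\}^{-(1+\beta)/2}\ \textrm{ if }\log n\leq T\leq n^{c_0}.
$$
In the second range, the lower bounds of both theorems remain true when the errors are known to be independent $\mathcal N(0,\sigma^2)$ variables (Proposition~\ref{plow}). Not knowing the noise then costs nothing in the rate. In the first range, the moment order $q$ plays no role.

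The dimension, the smoothness of $g$ and the index $\alpha$ affect only the constants and $c_0$. Some restriction on $T$ is necessary, since exact observations only allow a polynomial rate in $n$ (H\"ardle {\it et al.}, 1995). We have not optimized $c_0$, and longer panels are not covered by these two theorems.

The agreement with Gaussian noise is not special to frontiers. In our last result, nothing is assumed about the distribution of $Y\in[0,1]$ given $X$. The covariate is discrete; it may for instance be the label of a cell.

\begin{Theo}\label{thgauss}
Assume that $(N)$ holds with $q=2$ and that $X$ takes values in $\{1,\ldots,L\}$. Let $\delta>0$ and $v=(1+\delta)\sigma^2/T$. Let $G$ be the distribution of $(X,Y+\sqrt v\,\xi)$, where $\xi$ is standard Gaussian and independent of $(X,Y)$. There are positive constants $c_1,c_2,c_3$, depending only on $\delta$ and $\sigma$, with the following properties.

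(i) For all $n,T,N\geq1$, there is a randomized transformation of the data, free of the distributions of $(X,Y)$ and of the noise, whose output has total variation distance from $G^{\otimes N}$ at most
$$
c_1\left\{NL\left(\frac{\sqrt T}{n}+e^{-c_2T}\right)\right\}^{1/2}.
$$

(ii) If $\sigma\geq1/2$ and $N\geq e^{c_3T}$, then for every $n$ and every such transformation, this distance is at least $3/8$ for some model.
\end{Theo}

Thus, if $\log n\leq c_2T$, any procedure designed for $N=\operatorname{o}(n/(L\sqrt T))$ observations with Gaussian noise of variance $v$ can be run on the panel. Its error probabilities change by $\operatorname{o}(1)$, uniformly over all models. This applies to tests, confidence sets and estimators for any feature of the distribution of $(X,Y)$. Conversely, independent Gaussian errors satisfy $(N)$ and reduce by sufficiency to $n$ observations with noise variance $\sigma^2/T$. The panel with unknown noise therefore lies between two Gaussian deconvolution experiments. Part (ii) shows that $T$ must be at least of order $\log N$.

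\section{Proofs of the main results}\label{proof}

Write $\|Q\|=\sup_{[0,1]}|Q|$, $\gB=\sup_Bg$, $\delta_n=n^{-a/4}$ and $\omega_n=1/n+\max_B(\gB-\inf_Bg)$. Under $(A_2)$, $\omega_n\lesssim n^{-\eta/(2d)}$. All upper bounds for $g$ rest on the following deviation inequality.

\begin{Prop}\label{pdev}
Assume that $(N)$ and $(A_1)$ hold. Let $1\leq p\leq p_n$, and fix at most four polynomials of degree at most $p$. For $n$ large enough, depending only on $q$ and $M$, there is an event $\mathcal E_n$ of probability at least $1-n^{-2}$ on which, for each of these polynomials $Q$, each cell $B$ and each $c\in\mathcal G$,
$$
|\widehat\mu(Q,B,c)-\mu(Q,B,c)|\leq\delta_n\,\|Q\|\exp\Big(2p\sqrt{(\gB-c)_+}\Big).
$$
\end{Prop}

{\bf Proof of Proposition~\ref{pdev}.} Let $r=(\gB-c)_+$ and $H=\|Q\|e^{2p\sqrt r}$. If $X\in B$, then $c-Y\in[-r,1]$. We apply Lemmas~\ref{lpolar} and~\ref{lgrowth} together with $\binom Tj\geq(T/j)^j$. Given $(X,Y)$, the $L^q$ norm of $\widetilde Q(c-Z_1,\ldots,c-Z_T)$ is then at most
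$$
H\Big\{1+\sum_{j\geq1}\big(A\,j^{a-2}\big)^j\Big\},\qquad A=e^2\sigma_q\,p^2\,T^{-a}.
$$
Put $\gamma=2-a>1$. Since $j^j\geq j!$, the expression in braces is at most
$$
\sum_{j\geq0}\big(A^{j/\gamma}/j!\big)^\gamma\leq\exp\big(\gamma A^{1/\gamma}\big)\leq n^{a/8},
$$
where the last step uses $p\leq p_n$ and the value of $\kappa$. So~(\ref{summand}) has mean $\mu(Q,B,c)$, and its $q$th absolute moment is at most $Mh^{d(1-q)}(Hn^{a/8})^q$.

Let $b=\lfloor n/\ell\rfloor$. By inequality~(\ref{vbe}) below, the $q$th absolute central moment of a block average is at most $8M(bh^d)^{1-q}(Hn^{a/8})^q$. With probability at least $3/4$, its error is thus at most $(32M)^{1/q}Hn^{a/8}(bh^d)^{-a}$. As $h^d\geq n^{-1/2}$, this is less than $\delta_nH$ for large $n$. By Hoeffding's inequality, the median violates this bound with probability at most $e^{-\ell/8}$. A union bound over at most $4\sqrt n\,(n+1)$ triples $(Q,B,c)$ ends the proof.\CQFD

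\begin{Prop}\label{pnp}
In the setting of Proposition~\ref{pdev}, applied to $Q_p$, suppose that $r\in(0,1]$ and $\lambda\in(0,1)$ satisfy
\begin{equation}\label{cond}
\inf_{x\in\Omega}F(\lambda r\,|\,x)\;\Ch_p\big(1+2(1-\lambda)r\big)\geq4\quad\textrm{and}\quad3M\delta_n\exp\big(2p\sqrt{r+\omega_n}\big)<1.
\end{equation}
Then $-r-\omega_n\leq\widehat g_n-g\leq\omega_n$ throughout $\Omega$ on the event $\mathcal E_n$.
\end{Prop}

{\bf Proof of Proposition~\ref{pnp}.} On $[0,1]$ we have $-3\leq Q_p\leq-1$. If $c\geq\gB$, then $\mu(Q_p,B,c)\leq-1/M$ and so $\widehat\mu(Q_p,B,c)<0$. This gives the upper bound.

The lower bound is trivial if $\inf_Bg<r$. Otherwise, let $c$ be the largest point of $\mathcal G$ not exceeding $\inf_Bg-r$, so that $\gB-c\leq r+\omega_n$. For $X\in B$, the event $g(X)-Y\leq\lambda r$ implies $c-Y\leq-(1-\lambda)r$. Since $\Ch_p\geq-1$ on $[-1,\infty)$ and $\Ch_p$ increases on $[1,\infty)$, we get $\EE[Q_p(c-Y)\,|\,X]\geq-3+4=1$ for $X\in B$. Hence $\mu(Q_p,B,c)\geq1/M$ and $\widehat\mu(Q_p,B,c)>0$. Therefore $\widehat g_n\geq c$ on $B$.\CQFD

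For the lower bounds, say that two distributions $\pi_0,\pi_1$ on $[0,1]$ are {\it $(k,W)$-matched} if $\pi_1-\pi_0$ is supported in $[1-W,1]$ and annihilates all polynomials of degree at most $k$. With $\pi_j$ we associate the model in which $X$ is uniform and independent of $(Y,Z_1,\ldots,Z_T)$, and $Y$ has distribution $\pi_j$. Suppose that the endpoints differ by $\epsilon$ and that the two distributions of the data are at total variation distance $D$. By Le Cam's two-point inequality, the minimax risk is then at least $\epsilon(1-D)/2$.

\begin{Prop}\label{plow}
Let $n\geq2$, $k=T\wedge\lceil\log n\rceil$ and $W=\frac12(1\wedge\sigma)\{k/(41T)\}^a$, so that $W/k^2\asymp\tau_{n,T}$. There is a conditional distribution of the noise given $Y$, satisfying $(N)$, for which $D\leq1/n$ for every $(k,W)$-matched pair, and $D=0$ if $k=T$. If $q=2$ and $T\geq\log n$, then $D\leq1/n$ also holds for independent $\mathcal N(0,\sigma^2)$ errors.
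\end{Prop}

{\bf Proof of Proposition~\ref{plow}.} Let $y_0=1-W$, $b=41TW/k$ and $\nu=\pi_1-\pi_0$. If $Y<y_0$, put $Z_t=Y$. If $Y\geq y_0$, let the $Z_t$ be conditionally independent, equal to $y_0+b$ with probability $\theta=(Y-y_0)/b$ and to $y_0$ otherwise. The errors are centered, and their $q$th absolute moment is at most $Wb^{q-1}+W^q\leq2W^q(41T/k)^{q-1}\leq\sigma^q$.

An outcome with $i$ upper values has probability $\theta^i(1-\theta)^{T-i}$. Expand this in powers of $\theta$. Summed over all outcomes, the absolute values of the coefficients of $\theta^j$ give the coefficient of $\theta^j$ in $(1+2\theta)^T$. Powers $j\leq k$ are annihilated by $\nu$, whose total variation is at most $2$. For one unit, the $L^1$ distance is therefore at most
$$
2\sum_{k<j\leq T}\binom Tj\Big(\frac{2k}{41T}\Big)^j\leq2\sum_{j>k}\Big(\frac{2e}{41}\Big)^j\leq e^{-2k}.
$$
The first sum is empty if $k=T$. Otherwise $k\geq\log n$ and $D\leq ne^{-2k}\leq1/n$.

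For Gaussian errors, the unit mean is sufficient and its noise has variance $s^2=\sigma^2/T$. We expand its density in Hermite polynomials around $y_0$ and use $\EE|\He_j(\xi)|\leq\sqrt{j!}$. The $L^1$ distance is at most
$$
2\sum_{j>k}\frac{(W/s)^j}{\sqrt{j!}}\leq2\sum_{j>k}\Big(\frac e{164}\Big)^{j/2}\leq e^{-2k},
$$
and $k\geq\log n$ in this case.\CQFD

{\bf Proof of Theorem~\ref{thcons}.} For large $n$ we have $p\leq p_n$. Moreover $p\to\infty$, $\omega_n\to0$ and $e^{4p}\delta_n\to0$. For any fixed $r\in(0,1]$, (\ref{cond}) thus holds eventually with $\lambda=1/2$. Proposition~\ref{pnp} and the Borel--Cantelli lemma give the first assertion.

If $T_n$ does not tend to infinity, it equals some $T$ along a subsequence. Take $k=T$ and $W$ as in Proposition~\ref{plow}. Lemma~\ref{lpairnp}, with $\epsilon$ small, provides two fixed models with different constant frontiers. Along the subsequence they generate the same data.\CQFD

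{\bf Proof of Theorem~\ref{thnp}.} (i) Take $p=p_n\leq T$, $\lambda=1/2$ and $r=A\log^2T/p^2$, where $A\geq3$ is a constant. We may assume $r\leq1$, since the error never exceeds $1$. Then $\Ch_p(1+r)\geq\frac12e^{p\sqrt r}=\frac12T^{\sqrt A}$ and $r\geq T^{-2}$. By $(NP_2)$, the first condition in~(\ref{cond}) holds for all $T\geq2$ once $A$ is large. Choose $c_0\leq1$ so small that $T^2\omega_n\to0$ and $T^{2\sqrt A}\delta_n\to0$ uniformly in $T\leq n^{c_0}$. The second condition then holds as well, and the error is at most $2r$ on $\mathcal E_n$. The complement of $\mathcal E_n$ adds at most $n^{-2}\leq r$ to the risk.

For the lower bound, take $k$ and $W$ from Proposition~\ref{plow} and $\epsilon=\zeta Wk^{-2}\log^2T$, where $\zeta\in(0,1/2]$ is a constant. Since $k\geq\log T$, we have $\epsilon\leq W/2$. Also $\epsilon\leq\zeta T^{-a}\log^2T\lesssim\zeta T^{-a/2}$. Hence
$$
\epsilon^{\al}\exp\Big(2k\sqrt{\epsilon/(W-\epsilon)}\Big)\lesssim\zeta^{\al}\,T^{2\sqrt{2\zeta}-a\al/2}.
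$$
For small $\zeta$, the left-hand side is at most $1-1/M$ for all $T\geq2$. Lemma~\ref{lpairnp} and Proposition~\ref{plow} give $R_{NP}(n,T)\geq\epsilon/4$.

(ii) Here $p_n=T$ eventually. Let $\rho=(\al\log T/T)^2$ and $\zeta\in(0,1)$. Take $r=(1+\zeta)^2\rho$, and fix $\lambda>0$ such that $(1+\zeta)\sqrt{1-\lambda}>1$. Then
$$
(\lambda r)^{\al}=T^{-2\al+\operatorname{o}(1)},\qquad\Ch_T\big(1+2(1-\lambda)r\big)=T^{2\al(1+\zeta)\sqrt{1-\lambda}+\operatorname{o}(1)}.
$$
Both conditions in~(\ref{cond}) hold eventually, and $\widehat g_n+r/2$ has risk at most $r/2+\omega_n+2n^{-2}\sim r/2$.

Conversely, $\epsilon=(1-\zeta)^2\rho$ eventually satisfies the condition of Lemma~\ref{lpairnp} with $k=T$ and $W=1$. Given $Y$, let the $Z_t$ be independent Bernoulli variables with mean $Y$. Then $(N)$ holds because $\sigma\geq1/2$. The probability of each outcome is a polynomial in $Y$ of degree at most $T$, so $D=0$ and $R_{NP}(n,T)\geq\epsilon/2$. Now let $\zeta\to0$.\CQFD

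The next two propositions analyze the two steps of $\widehat g^{\,*}_n$. In both, $(N)$, $(A_1)$, $(A_2)$ and $(SP)$ hold, $T\leq n^{c_0}$ with $c_0$ as in Theorem~\ref{thsp}, $k_2\geq2$, and $n$ is large. The event $\mathcal E_n$ is that of Proposition~\ref{pdev} for $p=p_n$ and the polynomials $\psi,\phi_0,\phi_1,\phi_2$. Put $t_1=k_1^{-2}$ and $t=k_2^{-2}$. Then $t\geq\Lambda^2t_1$, $t_1\geq T^{-2}$ and $p_n^2t_1\leq4m^2$. The choice of $c_0$ gives
\begin{equation}\label{small}
\delta_n+\omega_n+h^\eta=\operatorname{o}\big(t_1^{\al+\beta+1}\big).
\end{equation}
Since $F(g(x)\,|\,x)=1$, condition $(SP)$ forces $g\geq M^{-1/\underline\alpha}$. We choose $K\geq2$ first and then $\Lambda$, with $\Lambda^2\geq(K+2)M^{1/\underline\alpha}$. In particular $Kt_1\leq\inf g$ and $(K+2)t_1\leq t$.

\begin{Prop}\label{ppilot}
If $K$ is a large enough constant, then on $\mathcal E_n$, $\gB-Kt_1\leq\check g_B\leq\gB$ for every cell $B$.
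\end{Prop}

{\bf Proof of Proposition~\ref{ppilot}.} On $[0,1]$, $-1\leq\psi\leq0$. So $\widehat\mu(\psi,B,c)\leq\delta_n$ whenever $c\geq\gB$, which gives the upper bound.

Let $c$ be the smallest point of $\mathcal G$ with $c\geq\gB-Kt_1$. Fix $x\in B$ and write $\alpha=\alpha(x)$ and $r=g(x)-c$. By~(\ref{small}), $(K-1)t_1\leq r\leq Kt_1$. We use Lemma~\ref{lfejer}(i). For $u\leq0$, $\psi(u)\geq|u|$, and hence
$$
\EE[\psi(c-Y)_+\,|\,X=x]\geq(r/2)\,F(r/2\,|\,x)\geq(r/2)^{\alpha+1}/M.
$$
For $u\in(0,1]$, $|\psi(u)|\leq t_1\min\{1,(t_1/u)^{m-1}\}$. Splitting dyadically and using $r\geq t_1$,
$$
\EE[\psi(c-Y)_-\,|\,X=x]\leq t_1\sum_{j\geq0}2^{(1-j)(m-1)}M(2^{j+1}r)^\alpha\lesssim t_1r^\alpha,
$$
with a constant free of $K$. For $K$ large, it follows that $\mu(\psi,B,c)\geq t_1^{\al+1}/M$. On $\mathcal E_n$, the estimation error is at most $\delta_ne^{4m\sqrt K}$. By~(\ref{small}), $\widehat\mu(\psi,B,c)>\delta_n$, so that $\check g_B\geq c$.\CQFD

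\begin{Prop}\label{pexp}
Fix a cell $B$, and let $\alpha$ be the value of the function $\alpha(\cdot)$ at some point of $B$. There is a number $J_B\asymp1$ such that, on $\mathcal E_n$, for all $c\in\mathcal G$ for which $\Delta=c-\gB$ satisfies $|\Delta|\leq(K+1)t_1$,
$$
t^{-2\alpha}\,\widehat S_B(c)=-J_B\,\frac\Delta t+\operatorname{O}\Big(t^\beta+\frac{\Delta^2}{t^2}\Big).
$$
The implied constants do not depend on $\Lambda$.
\end{Prop}

{\bf Proof of Proposition~\ref{pexp}.} Let $Q$ be one of $\phi_0,\phi_1,\phi_2$. By Lemma~\ref{lfejer}(ii) and Leibniz's rule,
\begin{equation}\label{decay}
|Q^{(i)}(u)|\lesssim t^{-i}(1+|u|/t)^{2-m},\qquad u\in[-t,1+t],\quad i=0,1,2.
\end{equation}
In particular, $\widehat\mu(Q,B,c)-\mu(Q,B,c)=\operatorname{O}(\delta_n)$ on $\mathcal E_n$. For $x\in B$, (\ref{decay}) gives
$$
\EE[Q(c-Y)\,|\,X=x]=\int_0^1Q(\Delta+u)\,F(du\,|\,x)+\operatorname{O}(\omega_n/t).
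$$
Since $u^{\underline\alpha}\log u$ is bounded on $(0,1]$, $(SP)$ yields $|F(u\,|\,x)-C(x)u^\alpha|\lesssim u^{\alpha+\beta}+h^\eta$. Integrating by parts, we see that replacing $F(u\,|\,x)$ by $C(x)u^\alpha$ changes the integral by
$$
\operatorname{O}\Big(t^{m-2}+t^{-1}\int_0^1(1+u/t)^{2-m}(u^{\alpha+\beta}+h^\eta)\,du\Big)=\operatorname{O}\big(t^{\alpha+\beta}+h^\eta\big),
$$
because $m>\al+\beta+3$. We now expand $Q(\Delta+u)$ to first order in $\Delta$, integrate over $B$ and use~(\ref{small}). With $C_B=\alpha h^{-d}\int_BC(x)f(x)\,dx\asymp1$, we obtain
$$
\widehat\mu(Q,B,c)=C_B\int_0^1\{Q(u)+\Delta\,Q'(u)\}\,u^{\alpha-1}du+\operatorname{O}\big(t^{\alpha+\beta}+\Delta^2t^{\alpha-2}\big).
$$

Put $I_0=\int_0^1\phi(u)u^{\alpha-1}du$ and $I_1=\int_0^1\phi'(u)u^{\alpha-1}du$. If a polynomial $P$ vanishes at $1$, then $\int_0^1(\mathcal DP)u^{\alpha-1}du=-\alpha\int_0^1Pu^{\alpha-1}du$. Now $\phi$ has a triple zero at $1$, and $\phi_j'=(\mathcal D+1)^j\phi'$. Therefore, for $j=0,1,2$,
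\begin{equation}\label{expan}
\widehat\mu(\phi_j,B,c)=C_B\big\{(-\alpha)^jI_0+(1-\alpha)^jI_1\Delta\big\}+\operatorname{O}\big(t^{\alpha+\beta}+\Delta^2t^{\alpha-2}\big).
\end{equation}

By Lemma~\ref{lfejer}(i), $0\leq\phi\leq1$ on $[0,1]$, $\phi\gtrsim1$ on $[0,t]$ and $\phi\leq1/2$ on $[2t,1]$. With~(\ref{decay}), this gives $I_0\asymp t^\alpha$ and $|I_1|\lesssim t^{\alpha-1}$. We claim that $-I_1\gtrsim t^{\alpha-1}$. If $\alpha=1$, then $-I_1=1$. If $\alpha>1$, then
$$
-I_1=(\alpha-1)\int_0^1\phi(u)\,u^{\alpha-2}du\gtrsim t^{\alpha-1}.
$$
If $\alpha<1$, we extend $\phi$ by $0$ beyond $1$ and get
$$
-I_1=(1-\alpha)\int_0^\infty(1-\phi(u))\,u^{\alpha-2}du\geq\tfrac12(2t)^{\alpha-1}.
$$

Finally, insert~(\ref{expan}) into $\widehat S_B$. The terms in $I_0^2$ and in $I_1^2\Delta^2$ cancel. The coefficient of $C_B^2I_0I_1\Delta$ is $\alpha^2+(1-\alpha)^2+2\alpha(1-\alpha)=1$. The result follows with $J_B=-C_B^2I_0I_1t^{1-2\alpha}$.\CQFD

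{\bf Proof of Theorem~\ref{thsp}.} If $k_2<2$, then $p_n$ is bounded, $\tau_{n,T}\asymp1$ and the upper bound is trivial. Otherwise, we work on $\mathcal E_n$. By Proposition~\ref{ppilot}, every point of the search interval satisfies $|\Delta|\leq(K+1)t_1$, and one grid point in it satisfies $|\Delta|\leq1/n$. At that point, Proposition~\ref{pexp} and~(\ref{small}) give $t^{-2\alpha}|\widehat S_B|\lesssim t^\beta$. At the minimizer, we consequently have
$$
|\Delta|/t\lesssim t^\beta+(\Delta/t)^2\quad\textrm{and}\quad|\Delta|/t\leq(K+1)/\Lambda^2.
$$
Fix $\Lambda$ so large that the quadratic term can be absorbed in the left-hand side. Then $\sup_\Omega|\widehat g^{\,*}_n-g|\lesssim t^{1+\beta}+\omega_n\lesssim\tau_{n,T}^{1+\beta}$. The complement of $\mathcal E_n$ contributes at most $n^{-2}\leq\tau_{n,T}^{1+\beta}$ to the risk. The lower bound follows from Lemma~\ref{lpairsp} and Proposition~\ref{plow}.\CQFD

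For Theorem~\ref{thgauss}, we construct a nearly unbiased estimator of the Gaussian density $\varphi_v(z-Y)$, where $\varphi_v$ is the density of $\mathcal N(0,v)$. Its second moment has to be controlled by that same density. From here to the end of the section, constants depend only on $\delta$ and $\sigma$, and $c>0$ may change from line to line.

\begin{Prop}\label{pgauss}
Under $(N)$ with $q=2$, there are real polynomials $P_z$ of degree at most $T$, with coefficients continuous in $z\in\mathbb R$, such that
\begin{align*}
\big|\EE[\widetilde P_z(Z_1,\ldots,Z_T)\,|\,X,Y]-\varphi_v(z-Y)\big|&\lesssim e^{-cT},\\
\EE[\widetilde P_z(Z_1,\ldots,Z_T)^2\,|\,X,Y]&\lesssim\sqrt T\,\varphi_v(z-Y)+e^{-cT}.
\end{align*}
\end{Prop}

{\bf Proof of Proposition~\ref{pgauss}.} Let $\theta=\delta/(2+2\delta)<1/2$ and $s^2=\sigma^2/\{(1-\theta)T\}$, so that $s^2/v=2/(2+\delta)<1$. Fix $b>0$ with $2eb<1$, $b\leq\theta$ and $eb\sigma/\theta\leq e^{-2}$. With $E_k(w)=\sum_{l\leq k}w^l/l!$, define
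$$
P_z(y)=\frac1{2\pi}\int_{-bT}^{bT}e^{i\omega z-v\omega^2/2}\,E_T(-i\omega y)\,d\omega.
$$
This is real by symmetry. Its $j$th derivative is obtained by replacing $E_T$ with $(-i\omega)^jE_{T-j}$. By Lemma~\ref{lpolar}, the conditional mean is $P_z(Y)$, and the conditional $L^2$ norm is at most $\sum_{j\leq T}w_j|P_z^{(j)}(Y)|$, where $w_j=\sigma^j\binom Tj^{-1/2}/j!$. Let $y\in[0,1]$.

For $j>\theta T$, we use $w_j\leq(e\sigma/j)^j$ and $|E_{T-j}(-i\omega y)|\leq e^{bT}$. This gives $w_j|P_z^{(j)}(y)|\leq bTe^{bT-2j}$, and these terms sum to $\operatorname{O}(e^{-cT})$.

For $j\leq\theta T$, we have $\binom Tj\geq\{(1-\theta)T\}^j/j!$. Hence $w_j\leq s^j/\sqrt{j!}$ and $w_j|\omega|^j\leq e^{s^2\omega^2/2}$. For $|\omega|\leq bT$, Taylor's formula gives
$$
|E_{T-j}(-i\omega y)-e^{-i\omega y}|\leq\frac{(bT)^{T-j+1}}{(T-j+1)!}\leq(2eb)^{T/2}.
$$
We compare with the Fourier integral of $\varphi_v$. Since $v-s^2\asymp1/T$,
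$$
w_j\big|P_z^{(j)}(y)-\partial_y^j\varphi_v(z-y)\big|\leq\int_{\mathbb R}e^{-(v-s^2)\omega^2/2}\big\{\ind_{\{|\omega|>bT\}}+(2eb)^{T/2}\big\}\,d\omega\lesssim e^{-cT}.
$$
The case $j=0$ is the first assertion. Next, $\partial_y^j\varphi_v(z-y)=v^{-j/2}\He_j(u)\,\varphi_v(z-y)$ with $u=(z-y)/\sqrt v$. Cram\'er's inequality states that $|\He_j(u)|\leq1.09\sqrt{j!}\,e^{u^2/4}$ for all $j$ and all real $u$ (Abramowitz and Stegun, 1965, 22.14.17). Thus
$$
w_j\big|\partial_y^j\varphi_v(z-y)\big|\leq1.09\,(s^2/v)^{j/2}\,(2\pi v)^{-1/4}\,\varphi_v(z-y)^{1/2}.
$$
Summing over $j$ and squaring gives the second assertion.\CQFD

{\bf Proof of Theorem~\ref{thgauss}.} (i) The density of $G$ is $\gamma(l,z)=\EE[\ind_{\{X=l\}}\varphi_v(z-Y)]$. For $z\in[-1,2]$, let
$$
\widehat\gamma(l,z)=\frac1n\sum_{i=1}^n\ind_{\{X_i=l\}}\widetilde P_z(Z_{i1},\ldots,Z_{iT}),
$$
and put $\widehat\gamma=0$ elsewhere. For $z\in[-1,2]$, Proposition~\ref{pgauss} gives $\EE(\widehat\gamma-\gamma)^2\lesssim\sqrt T\,\gamma/n+e^{-2cT}$ for some $c>0$. We have
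$$
\big(\sqrt{\widehat\gamma_+}-\sqrt\gamma\big)^2\leq\min\big\{(\widehat\gamma-\gamma)^2/\gamma,\ |\widehat\gamma-\gamma|\big\}.
$$
Use the first bound where $\gamma\geq e^{-cT}$ and the second elsewhere. The mass of $G$ outside $[-1,2]$ is at most $2e^{-1/(2v)}$. Hence, for some $c_2>0$,
$$
\EE\sum_{l=1}^L\int_{\mathbb R}\big(\sqrt{\widehat\gamma_+}-\sqrt\gamma\big)^2dz\lesssim L\Big(\frac{\sqrt T}n+e^{-c_2T}\Big).
$$
Normalize $\widehat\gamma_+$ to a probability density, taking an arbitrary density if it vanishes. This at most doubles its Hellinger distance to $\gamma$. The transformation consists in drawing $N$ independent points from this density. Given the data, the total variation distance to $G^{\otimes N}$ is at most $\sqrt N$ times the Hellinger distance. Averaging over the data proves (i).

(ii) Let $k=T+1$. The uniform distance on $[0,1]$ from $y^k$ to the polynomials of degree at most $T$ is $2^{-2T-1}$. By duality, there is a $(T,1)$-matched pair whose $k$th moments differ by $4^{-T}$. With constant $X$ and Bernoulli measurements, the two models generate the same data, and hence the same output.

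Under $G$, however, the statistic $v^{k/2}\He_k\big((Y+\sqrt v\,\xi)/\sqrt v\big)$ has mean $\EE Y^k$. Its second moment is at most $\sum_j\binom kj^2j!\,v^j\leq(1+kv)^k$, and $kv\leq2(1+\delta)\sigma^2$. If $N\geq e^{c_3T}$ with $c_3$ large, Chebyshev's inequality gives a test between the two target distributions with both errors at most $1/8$. These distributions are then at distance at least $3/4$, so one of them is at distance at least $3/8$ from the output.\CQFD

\section*{Appendix: Auxiliary results and proofs}

The first lemma is the only one in which the noise appears.

\begin{Lem}\label{lpolar}
Assume that $(N)$ holds, and let $Q$ have degree at most $T$. Given $(X,Y)$, the variable $\widetilde Q(Z_1,\ldots,Z_T)$ has mean $Q(Y)$ and $L^q$ norm at most
$$
\sum_{j=0}^T\frac{|Q^{(j)}(Y)|}{j!}\,\sigma_q^j\binom Tj^{-a}.
$$
The same holds with $c-Z_t$ and $c-Y$ in place of $Z_t$ and $Y$, for any real $c$.
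\end{Lem}

{\bf Proof of Lemma~\ref{lpolar}.} The function $\widetilde Q$ is the only symmetric function that is affine in each variable and equals $Q$ on the diagonal. By this uniqueness,
$$
\widetilde Q(Y+\varepsilon_1,\ldots,Y+\varepsilon_T)=\sum_{j=0}^T\frac{Q^{(j)}(Y)}{j!}\binom Tj^{-1}e_j(\varepsilon_1,\ldots,\varepsilon_T).
$$
The map $x\mapsto|x|^{q-1}\operatorname{sgn}x$ is H\"older with exponent $q-1$ and constant $2^{2-q}$. Integrating this bound, we find that for $U,V\in L^q$ with $\EE(V\,|\,U)=0$,
\begin{equation}\label{vbe}
\EE|U+V|^q\leq\EE|U|^q+2^{2-q}\,\EE|V|^q,
\end{equation}
which is an inequality of the type of von Bahr and Esseen (1965).

Write $e_{j,t}=e_j(\varepsilon_1,\ldots,\varepsilon_t)$, so that $e_{j,t}=e_{j,t-1}+\varepsilon_te_{j-1,t-1}$. Given $(X,Y)$, the last term is a martingale increment. Thus $e_{j,T}$ is centered for $j\geq1$. By~(\ref{vbe}), the conditional moments $m_{j,t}=\EE(|e_{j,t}|^q\,|\,X,Y)$ satisfy $m_{j,t}\leq m_{j,t-1}+\sigma_q^q\,m_{j-1,t-1}$. Induction gives $m_{j,T}\leq\sigma_q^{qj}\binom Tj$, and Minkowski's inequality yields the bound. The last claim follows because $-\varepsilon_t$ also satisfies $(N)$.\CQFD

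\begin{Lem}\label{lgrowth}
Let $Q$ have degree at most $p$, and let $z\in\mathbb C$ be at distance at most $r$ from $[0,1]$. Then
$$
|Q(z)|\leq\|Q\|\,e^{2p\sqrt r}\quad\textrm{and}\quad\frac{|Q^{(j)}(z)|}{j!}\leq\|Q\|\,e^{2p\sqrt r}\Big(\frac{ep}j\Big)^{2j}\quad(j\geq1).
$$
\end{Lem}

{\bf Proof of Lemma~\ref{lgrowth}.} Bernstein's inequality (DeVore and Lorentz, 1993, Chapter~4) states that $|Q(z)|\leq\|Q\|e^{p\theta}$, where $\theta\geq0$ is defined by $\cosh\theta=|z|+|z-1|$. Here $\cosh\theta\leq1+2r\leq\cosh(2\sqrt r)$. The second bound is Cauchy's estimate on the circle with center $z$ and radius $(j/p)^2$.\CQFD

\begin{Lem}\label{lfejer}
Let $p\geq1$ and $t=p^{-2}$.

(i) We have $\Phi_p\geq1$ on $(-\infty,0]$, $\Phi_p\geq4/\pi^2$ on $[0,t]$, and $0\leq\Phi_p(u)\leq1\wedge(t/u)$ on $(0,1]$.

(ii) For fixed integers $m$ and $i$, $|(\Phi_p^m)^{(i)}(u)|\lesssim t^{-i}(1+|u|/t)^{-m}$ on $[-t,1+t]$.
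\end{Lem}

{\bf Proof of Lemma~\ref{lfejer}.} Part (i) follows from
$$
\Phi_p(\sin^2\theta)=\Big(\frac{\sin p\theta}{p\sin\theta}\Big)^2,\qquad\Phi_p(-\sinh^2\theta)=\Big(\frac{\sinh p\theta}{p\sinh\theta}\Big)^2,
$$
together with $p\arcsin(1/p)\leq\pi/2$. For complex $z$ within $2t$ of $[0,1]$, Lemma~\ref{lgrowth} bounds both $\Phi_p(z)$ and $\Ch_p(1-2z)$ by constants. Hence $|\Phi_p(z)|\lesssim(1+|z|/t)^{-1}$ there. Cauchy's estimate on circles of radius $t$ gives (ii).\CQFD

The next lemma is a weighted inequality of Nikolskii type. We include a short proof.

\begin{Lem}\label{lnik}
Let $\gamma>0$, $W>0$, $k\geq1$ and $t=W/k^2$. For every polynomial $Q$ of degree at most $k$,
$$
\sup_{|w|\leq t}\big\{|Q(w)|+t\,|Q'(w)|\big\}\lesssim t^{-\gamma}\int_0^W|Q(w)|\,w^{\gamma-1}dw,
$$
with a constant depending only on $\gamma$.
\end{Lem}

{\bf Proof of Lemma~\ref{lnik}.} By scaling, we may take $W=1$. Let $P=Q\Phi_k$. Lemma~\ref{lgrowth} gives $\|P'\|\leq4e^2\|P\|/t$. So $|P|\geq\|P\|/2$ on an interval $I\subset[0,1]$ of length $t/(8e^2)$. By Lemma~\ref{lfejer}(i), $|Q(w)|\,w^{\gamma-1}\geq|P(w)|\,(w\wedge t)^{\gamma-1}$ on $(0,1]$. Integrating over the right half of $I$, where $w\wedge t\asymp t$, we get
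$$
\int_0^1|Q(w)|\,w^{\gamma-1}dw\gtrsim\|P\|\,t^\gamma.
$$
On $[-t,t]$, Lemmas~\ref{lgrowth} and~\ref{lfejer} give $|P|+t|P'|\lesssim\|P\|$, $\Phi_k\geq4/\pi^2$ and $t|\Phi_k'|\lesssim1$. Since $Q=P/\Phi_k$, the result follows.\CQFD

The last two lemmas construct the least favorable pairs.

\begin{Lem}\label{lpairnp}
Let $k\geq1$ and $0<\epsilon<W\leq1$ satisfy $\epsilon^{\al}\exp\big(2k\sqrt{\epsilon/(W-\epsilon)}\big)\leq1-1/M$. There is a $(k,W)$-matched pair satisfying $(NP_2)$, with endpoints $1-\epsilon$ and $1$.
\end{Lem}

{\bf Proof of Lemma~\ref{lpairnp}.} Apply Lemma~\ref{lgrowth} on the interval $I=[1-W,1-\epsilon]$. By the Hahn--Banach theorem, there is a signed measure $\lambda=\lambda^+-\lambda^-$ on $I$, of total variation at most $\exp\big(2k\sqrt{\epsilon/(W-\epsilon)}\big)$, such that $\int Q\,d\lambda=Q(1)$ for all $Q$ of degree at most $k$. Let $b=1-\epsilon^{\al}\lambda^+(I)\geq1/M$. Writing $\delta_y$ for the unit mass at $y$, put
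$$
\pi_0=\epsilon^{\al}\lambda^++b\,\delta_{1-\epsilon},\qquad\pi_1=\epsilon^{\al}(\lambda^-+\delta_1)+b\,\delta_{1-\epsilon}.
$$
These are matched probability measures. Their atoms at $1-\epsilon$ and at $1$ ensure $(NP_2)$.\CQFD

\begin{Lem}\label{lpairsp}
For all $k\geq1$ and $W\in(0,1]$, there is a $(k,W)$-matched pair satisfying $(SP)$ with $\alpha\equiv\al$ and $C\equiv1$, whose endpoints differ by $\epsilon\asymp(W/k^2)^{1+\beta}$.
\end{Lem}

{\bf Proof of Lemma~\ref{lpairsp}.} Write $\alpha=\al$, $V=W/2$, $t=V/k^2$ and $\epsilon=\zeta t^{1+\beta}$, where $\zeta\in(0,1)$ is a small constant. We use the coordinate $w=1-\epsilon-y$. Let $\pi_1$ have density $\alpha(w+\epsilon)^{\alpha-1}$ on $(-\epsilon,1-\epsilon)$. Its endpoint is $y=1$ and its function $F$ is $u^\alpha$. For $Q$ of degree at most $k$, set
$$
\mathcal L(Q)=\int_{-\epsilon}^VQ(w)(w+\epsilon)^{\alpha-1}dw-\int_0^VQ(w)\,w^{\alpha-1}dw,\qquad\|Q\|_*=\int_0^V|Q(w)|\,w^{\alpha+\beta-1}dw.
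$$
For $w\geq t$,
$$
|(w+\epsilon)^{\alpha-1}-w^{\alpha-1}|\lesssim\epsilon w^{\alpha-2}\leq\zeta w^{\alpha+\beta-1}.
$$
So the range $w\geq t$ contributes $\operatorname{O}(\zeta\|Q\|_*)$ to $\mathcal L(Q)$. The range $w\leq t$ contributes
$$
\int_0^t\{Q(w-\epsilon)-Q(w)\}\,w^{\alpha-1}dw+\int_t^{t+\epsilon}Q(w-\epsilon)\,w^{\alpha-1}dw.
$$
By Lemma~\ref{lnik} with $\gamma=\alpha+\beta$, this is $\operatorname{O}(\epsilon t^{\alpha-1}t^{-\alpha-\beta}\|Q\|_*)=\operatorname{O}(\zeta\|Q\|_*)$. The Hahn--Banach theorem therefore gives a Borel function $\chi$ on $(0,V)$ with $|\chi|\lesssim\zeta$ and
$$
\mathcal L(Q)=\int_0^VQ(w)\,\chi(w)\,w^{\alpha+\beta-1}dw
$$
for all $Q$ of degree at most $k$.

Let $\pi_0$ have density $\alpha w^{\alpha-1}\{1+\chi(w)w^\beta\}$ on $(0,V)$, agree with $\pi_1$ on $[V,1-\epsilon]$, and give no mass to $w\leq0$. For small $\zeta$, this density is positive. By construction, $\pi_1-\pi_0$ annihilates all polynomials of degree at most $k$, and in particular $\pi_0$ has mass one. Since $V+\epsilon\leq W$, the pair is $(k,W)$-matched. The endpoint of $\pi_0$ is $y=1-\epsilon$.

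It remains to check $(SP)$ for $\pi_0$. For $u\leq V$, we have $|F(u)-u^\alpha|\lesssim\zeta u^{\alpha+\beta}$ directly. For $u\in[V,1]$, we have $F(u)=1\wedge(u+\epsilon)^\alpha$, so that $|F(u)-u^\alpha|\lesssim\epsilon u^{\alpha-1}\leq\zeta u^{\alpha+\beta}$. If $\zeta$ is small enough, $|F(u)-u^\alpha|\leq(1-1/M)\,u^{\alpha+\beta}$ on $[0,1]$, and $(SP)$ holds.\CQFD

\section*{References}

Abramowitz, M., Stegun, I. (1965). {\it Handbook of Mathematical Functions}, Dover.

Aigner, D., Lovell, C.A.K., Schmidt, P. (1977). Formulation and estimation of stochastic frontier production function models. {\it J. Econometrics} {\bf 6}, 21--37.

von Bahr, B., Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\leq r\leq2$. {\it Ann. Math. Statist.} {\bf 36}, 299--303.

Ben-Moshe, D., Genesove, D. (2025). Assignment at the frontier: identifying the frontier structural function and bounding mean deviations. arXiv:2504.19832.

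Brunel, V.-E., Klusowski, J.M., Yang, D. (2021). Estimation of convex supports from noisy measurements. {\it Bernoulli} {\bf 27}, 772--793.

Bubeck, S., Cesa-Bianchi, N., Lugosi, G. (2013). Bandits with heavy tail. {\it IEEE Trans. Inform. Theory} {\bf 59}, 7711--7717.

Cai, T.T., Low, M.G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. {\it Ann. Statist.} {\bf 39}, 1012--1041.

DeVore, R.A., Lorentz, G.G. (1993). {\it Constructive Approximation}, Springer.

Girard, S., Guillou, A., Stupfler, G. (2013). Frontier estimation with kernel regression on high order moments. {\it J. Multivariate Anal.} {\bf 116}, 172--189.

Girard, S., Guillou, A., Stupfler, G. (2014). Uniform strong consistency of a frontier estimator using kernel regression on high order moments. {\it ESAIM Probab. Stat.} {\bf 18}, 642--666. arXiv:1212.3111.

Goldenshluger, A., Tsybakov, A. (2004). Estimating the endpoint of a distribution in the presence of additive observation errors. {\it Statist. Probab. Lett.} {\bf 68}, 39--49.

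Hall, P. (1982). On estimating the endpoint of a distribution. {\it Ann. Statist.} {\bf 10}, 556--568.

H\"ardle, W., Park, B.U., Tsybakov, A. (1995). Estimation of non-sharp support boundaries. {\it J. Multivariate Anal.} {\bf 55}, 205--218.

Jochmans, K., Weidner, M. (2024). Inference on a distribution from noisy draws. {\it Econometric Theory} {\bf 40}, 60--97.

Kneip, A., Simar, L., Van Keilegom, I. (2015). Frontier estimation in the presence of measurement error with unknown variance. {\it J. Econometrics} {\bf 184}, 379--393.

Lee, J., Kennedy, E.H. (2026). Minimax rates for learning smooth populations of parameters. arXiv:2610.04135.

Lepski, O., Nemirovski, A., Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. {\it Probab. Theory Related Fields} {\bf 113}, 221--253.

Lord, F.M. (1965). A strong true-score theory, with applications. {\it Psychometrika} {\bf 30}, 239--270.

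Morozov, V. (2022). Inference on extreme quantiles of unobserved individual heterogeneity. arXiv:2210.08524.

Park, B.U., Simar, L. (1994). Efficient semiparametric estimation in a stochastic frontier model. {\it J. Amer. Statist. Assoc.} {\bf 89}, 929--936.

Satchachai, P., Schmidt, P. (2010). Estimates of technical inefficiency in stochastic frontier models with panel data: generalized panel jackknife estimation. {\it J. Productivity Anal.} {\bf 34}, 83--97.

Schmidt, P., Sickles, R.C. (1984). Production frontiers and panel data. {\it J. Bus. Econom. Statist.} {\bf 2}, 367--374.

Tian, K., Kong, W., Valiant, G. (2017). Learning populations of parameters. {\it Adv. Neural Inf. Process. Syst.} {\bf 30}.

Vinayak, R.K., Kong, W., Valiant, G., Kakade, S.M. (2019). Maximum likelihood estimation for learning populations of parameters. {\it Proc. Mach. Learn. Res.} {\bf 97}.

Wang, Y., Baharav, T.Z., Han, Y., Jiao, J., Tse, D. (2022). Beyond the best: estimating distribution functionals in infinite-armed bandits. {\it Adv. Neural Inf. Process. Syst.} {\bf 35}. arXiv:2211.01743.

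Wu, Y., Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. {\it Ann. Statist.} {\bf 47}, 857--883.

\end{document}
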